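# Order Bounds for Scalar Filters that Certify Frequency-dependent Passivity Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem of Jane-Soneira et al. certifies a feedback loop of two stable linear systems by comparing, at each frequency, the input passivity index of each system with the output passivity index of the other. We ask how many states a scalar filter needs to realize such a comparison as a loop shift. For loops that satisfy the theorem, with $m\ge2$ ports and subsystem orders $n_1,n_2$, we construct a filter of order at most $(m-1)(n_1+n_2)$, however small the margin. For all $m\ge2$ and $n\ge1$, we construct such a loop with $n_1,n_2\le n$ that needs order $mn$. The worst-case order is therefore exactly $2n$ for two ports, and is determined within a factor of two in general. For the one-sided version of the test and $m\ge4$, order $(m-2)n$ can be necessary even among all scalar dynamic supply rates. If the two indices are instead used jointly, no bound in terms of ports and orders exists, already for four ports.

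## 1. Introduction

Dissipativity (Willems, 1972) reduces the stability analysis of an interconnection to conditions on its parts. Constant passivity indices (Hill and Moylan, 1976) give an especially small certificate. A single gain is shifted from one subsystem to the other, and both become passive.

Indices that vary with frequency (Wen, 1988) describe linear systems more finely and are used in power electronics (Chen et al., 2024). Jane-Soneira et al. (2026) prove stability when the indices compensate each other at every frequency, even if neither subsystem is passive. The constant is then replaced by eigenvalue curves, which for multi-port systems are generally irrational. To recover a finite-dimensional certificate, such as a storage function for each subsystem, one needs a rational function between two of these curves. Bounding an index by a scalar rational weight is an established idea (Bao and Lee, 2007). The question here is how large its order must be.

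Existing results on frequency-wise tests do not answer this question. Multipliers that vary with frequency are studied by Khong and Lanzon (2025) and Ringh et al. (2026). Hierarchies of rational multipliers can become exact as their order tends to infinity (Scherer and Veenman, 2018). Recent methods work with band-wise indices (De Luca and Jane-Soneira, 2026), or fit piecewise-polynomial multipliers on adaptively split bands (Gorbunov et al., 2026). Approximating an irrational curve to within the margin requires unbounded order as the margin shrinks. To our knowledge, no margin-independent upper bound has been given for this test, nor a lower bound that grows with the number of ports.

*Contributions:* For loops with $m\ge2$ ports that satisfy the theorem of Jane-Soneira et al., we show that a scalar shift of order at most $(m-1)(n_1+n_2)$ makes both subsystems positive real. The main result is a lower bound of $mn$ for subsystems of order at most $n$. It matches the upper bound for $m=2$, the case of $dq$-frame converter models, and is within a factor of two for all $m\ge2$. For the one-sided test and $m\ge4$, we obtain the bound $(m-2)n$ against every scalar dynamic supply rate. Finally, a four-port example shows that no order bound survives if the test is strengthened by using both indices jointly.

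## 2. Preliminaries and Problem Statement

*Notation:* We write $X^*$ for the conjugate transpose and $\operatorname{He}X=(X+X^*)/2$. The first unit vector is $e_1$, and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Transfer functions are real rational, and $m\ge2$ throughout. The minors of a matrix include the empty minor $1$.

**Definition 1 (Order and admissibility).** A transfer function is *stable* if it is proper and has no poles with $\operatorname{Re}s\ge0$. Its *order* is the degree of its pole polynomial, the least common denominator of all its minors. A stable $m\times m$ transfer function $H$ is *admissible* if $\det H(j\omega)\ne0$ for all real $\omega$. The negative feedback loop of $H_1$ and $H_2$ is *stable* if $(I+H_2H_1)^{-1}$ is stable.

**Definition 2 (Frequency-dependent indices).** The input and output passivity indices of an admissible $H_i$ are
$$\nu_i(\omega)=\lambda_{\min}\big(\operatorname{He}H_i(j\omega)\big),\qquad \rho_i(\omega)=\lambda_{\min}\big(\operatorname{He}(H_i(j\omega)^{-1})\big).$$

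**Theorem 1 (Jane-Soneira et al., 2026, Theorem 2).** *Let $H_1,H_2$ be admissible, and suppose that $-1$ is not an eigenvalue of $H_1(\infty)H_2(\infty)$. The loop is stable if, for all $\omega\ge0$,*
$$\nu_1(\omega)+\rho_2(\omega)>0,\tag{1a}$$
$$\nu_2(\omega)+\rho_1(\omega)>0.\tag{1b}$$

The *one-sided test* replaces (1b) by $\rho_2>0$; see Chen et al. (2024) and Jane-Soneira et al. (2026, Corollary 1). We study certificates for (1a). Those for (1b) follow by exchanging the subsystems.

**Definition 3 (Compensation filter).** A stable scalar transfer function $\theta$ is a *compensation filter* if
$$-\rho_2(\omega)\le\operatorname{Re}\theta(j\omega)\le\nu_1(\omega)\qquad\forall\,\omega\ge0.\tag{2}$$
It is *strict* if both inequalities are strict.

Condition (2) says that $H_1-\theta I$ and $H_2^{-1}+\theta I$ have positive semidefinite Hermitian parts on the imaginary axis. Filters of order zero correspond to constant indices. We also consider a larger class of certificates, in the form used by Megretski and Rantzer (1997).

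**Definition 4 (Scalar dynamic supply rate).** Let $\Psi$ be stable, with two columns and order $d$, and let $M$ be real symmetric. Put $\Pi(\omega)=\Psi(j\omega)^*M\Psi(j\omega)\in\mathbb C^{2\times2}$. For a square matrix or a scalar $X$, put
$$w_\omega(X)=\Pi_{11}I+\Pi_{12}X+\Pi_{21}X^*+\Pi_{22}X^*X .$$
We call $w$ a *scalar supply rate of order $d$*. It *separates* the loop if, for all $\omega\ge0$,
$$\Pi(\omega)\ne0,\qquad w_\omega\big(H_1(j\omega)\big)\succeq0,\qquad w_\omega\big(-H_2(j\omega)^{-1}\big)\preceq0.\tag{3}$$

**Remark 1.** A compensation filter gives the separating supply rate $w_\omega(X)=\operatorname{He}X-\operatorname{Re}\theta(j\omega)I$ of the same order. To see this, take $\Psi=\left[\begin{smallmatrix}1&0\\-\theta&1\end{smallmatrix}\right]$ and $M=\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Definition 4 also covers scalar gain weights, phase rotations and their mixtures.

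Let $d^\star(m,n)$ be the least $d$ such that every $m$-port pair of orders at most $n$ that satisfies the assumptions of Theorem 1 has a compensation filter of order at most $d$. Our aim is to bound $d^\star(m,n)$. It is not evident that this number is finite.

## 3. Order of Frequency-Dependent Passivity Certificates

### 3.1. Properties of the Indices

The first two propositions yield the upper bound, and the third yields the lower bound.

**Proposition 1 (Characteristic polynomial).** *Let $H$ be admissible of order $n$, and let $F=H$ or $F=-H^{-1}$. There is a real polynomial $P(x,z)$ of degree at most $n$ in $x$ such that, for every real $\omega$, $P(\omega^2,z)$ is a positive multiple of $\det(zI-\operatorname{He}F(j\omega))$.*

*Proof.* There is a real polynomial $\chi$ without imaginary roots such that $\chi$ times any minor of $F$ is a polynomial of degree at most $n$. For $F=H$, take the pole polynomial. For $F=-H^{-1}$, take the pole polynomial of $H$ times $\det H$. This works because, by Jacobi's identity, each minor of $H^{-1}$ is, up to sign, a minor of $H$ divided by $\det H$.

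The determinant of a sum is a signed sum of products of minors of the summands. Hence
$$\det\big(zI-\tfrac12F(s)-\tfrac12F(-s)^\top\big)$$
is a linear combination, over $\mathbb R[z]$, of products of a minor of $F(s)$ and a minor of $F(-s)$. Multiplication by $\chi(s)\chi(-s)$ gives a polynomial of degree at most $2n$ in $s$. Transposition shows that it is even in $s$, so it equals $P(-s^2,z)$ with $P$ as required. ∎

For polynomials $p,q$ of degree $m$ and $k\in\{0,1\}$, let $S_k(p,q)$ be the determinant of the matrix of size $2m-2$ whose columns list the coefficients of $z^{2m-2},\dots,z^2,z^k$ in
$$p,\ zp,\ \dots,\ z^{m-2}p,\qquad q,\ zq,\ \dots,\ z^{m-2}q .$$
Up to sign, $S_1z+S_0$ is the classical first subresultant. If $p$ and $q$ each have a single repeated root, the next statement can be read off from a formula in Bostan et al. (2018).

**Proposition 2 (Rational separation of roots).** *Let $p,q$ be real polynomials of degree $m$ with only real roots. Suppose that the largest root $b$ of $q$ is less than the smallest root $a$ of $p$. Then $S_1(p,q)\neq0$ and*
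$$b<-\frac{S_0(p,q)}{S_1(p,q)}<a .$$

*Proof.* Part (a) locates the root of any combination of $p$ and $q$ that has degree at most one and cofactors of degree at most $m-2$. Part (b) identifies this root.

Part (a): Let $u,v$ be real polynomials of degree at most $m-2$, not both zero, such that $\ell=up+vq$ has degree at most one. Since $p,q$ are coprime of degree $m$, we have $\ell\ne0$. Write $\ell(z)=\ell_1(z-b)+\ell(b)$.

For $f$ smooth on $(b,\infty)$, let $D[f]$ be its divided difference at the $m$ roots of $p$, counted with multiplicity. Then $D[f]=f^{(m-1)}(\xi)/(m-1)!$ for some $\xi\ge a$ (de Boor, 2005). We have $D[v]=0$ by degree. Also $D[up/q]=0$, because $up/q$ vanishes at the nodes with the required multiplicities. Applying $D$ to $\ell/q=up/q+v$ gives
$$\ell_1\,D\Big[\frac{z-b}{q}\Big]+\ell(b)\,D\Big[\frac1q\Big]=0 .$$

Up to a common constant, both functions in brackets are nonempty products of factors $(z-b_i)^{-1}$ with $b_i\le b$. By the Leibniz rule, the derivative of order $m-1$ of such a product has sign $(-1)^{m-1}$ on $(b,\infty)$. The two divided differences are thus nonzero and of equal sign, so $\ell(b)=-c\,\ell_1$ with $c>0$. It follows that $\ell_1\ne0$ and that the root of $\ell$ is $b+c>b$. Replacing $z$ by $-z$ and exchanging $p$ and $q$ shows that this root is less than $a$.

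Part (b): If $S_1=0$, a kernel vector of its matrix gives $(u,v)\ne0$ with $\ell$ constant, contrary to Part (a). We can therefore solve for $(u,v)$ with $\deg\ell\le1$ and $\ell_1=1$. Cramer's rule and expansion along the last row give $\ell(0)=S_0/S_1$. ∎

The next proposition shows that each additional port lets an index oscillate more often, without any additional state.

**Proposition 3 (Prescribed ripple).** *Let $R$ be a real polynomial of degree at most $m+1$. For every sufficiently small $\varepsilon>0$, there are $F_0\in\mathbb R^{m\times m}$, $v\in\mathbb R^m$ and $\beta\in(-1,1)$ such that*
$$F(\zeta)=F_0+\frac{\zeta}{1-\beta\zeta}\,e_1v^\top\tag{4}$$
*has the following properties. Its lower right block of size $m-1$ is a constant diagonal matrix $\Lambda\succeq3I$. For all $|\zeta|=1$ and $t=\operatorname{Re}\zeta$,*
$$\big|\lambda_{\min}(\operatorname{He}F(\zeta))-t-\varepsilon R(t)\big|\le\varepsilon/4 .$$

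*Proof.* Part (a) expands $R$ in partial fractions, and Part (b) realizes the expansion as an eigenvalue perturbation.

Part (a): Choose distinct $\alpha_1,\dots,\alpha_{m-1}\ge3$ so large that $W(t)=\prod_i(1-t/\alpha_i)$ satisfies $|R/W-R|\le1/8$ on $[-1,1]$. There are real $b_i,c_0,c_1,c_2$ and signs $\sigma_i=\pm1$ with
$$\frac{R(t)}{W(t)}=c_0+c_1t+c_2(2t^2-1)-\sum_{i=1}^{m-1}\frac{2b_i^2(1+\sigma_it)}{\alpha_i-t}.\tag{5}$$
Indeed, $1+\alpha_i>0>1-\alpha_i$, so $\sigma_i$ and $b_i$ can be chosen to match any real residue at $\alpha_i$. What remains is a polynomial of degree at most two.

Part (b): Put $\Lambda=\operatorname{diag}(\alpha_i)$ and
$$V=\frac{\zeta}{1-\varepsilon c_2\zeta},\quad g=\varepsilon c_0+(1+\varepsilon c_1)V,\quad f_i=b_i(1+\sigma_iV),\quad F=\begin{bmatrix}g&2\sqrt\varepsilon\,f^\top\\0&\Lambda\end{bmatrix}.$$
This has the form (4). Uniformly on the unit circle, $V=\zeta+\varepsilon c_2\zeta^2+O(\varepsilon^2)$, so
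$$\operatorname{Re}g=t+\varepsilon\big(c_0+c_1t+c_2(2t^2-1)\big)+O(\varepsilon^2),\qquad |f_i|^2=2b_i^2(1+\sigma_it)+O(\varepsilon).$$
Since $\operatorname{He}F=\operatorname{diag}(t,\Lambda)+O(\sqrt\varepsilon)$, its smallest eigenvalue is $\lambda=t+O(\sqrt\varepsilon)$. In particular, $\Lambda-\lambda I$ is invertible. The Schur complement and (5) give
$$\lambda=\operatorname{Re}g-\varepsilon\sum_i\frac{|f_i|^2}{\alpha_i-\lambda}=t+\varepsilon\frac{R(t)}{W(t)}+O(\varepsilon^{3/2}).$$
The claim follows for small $\varepsilon$. ∎

### 3.2. Upper Bound and Connection to the Passivity Theorem

**Theorem 2 (Margin-independent upper bound).** *Let $H_1,H_2$ be admissible of orders $n_1,n_2$, and let $\rho_2$ be bounded above. Then (1a) holds for all $\omega\ge0$ if and only if there is a strict compensation filter of order at most $(m-1)(n_1+n_2)$.*

*Proof.* A strict filter implies (1a). Conversely, let $P$ and $Q$ be the polynomials of Proposition 1 for $H_1$ and $-H_2^{-1}$. At $x=\omega^2$, both have degree $m$ in $z$ and only real roots. The smallest root of $P$ is $\nu_1(\omega)$, and the largest root of $Q$ is $-\rho_2(\omega)$. By Proposition 2,
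$$r(x)=-\frac{S_0(P(x,\cdot),Q(x,\cdot))}{S_1(P(x,\cdot),Q(x,\cdot))}\tag{6}$$
has no pole on $[0,\infty)$ and satisfies $-\rho_2(\omega)<r(\omega^2)<\nu_1(\omega)$.

Each determinant in (6) has $m-1$ columns of degree at most $n_1$ in $x$ and $m-1$ columns of degree at most $n_2$. Hence $r$ has degree $d\le(m-1)(n_1+n_2)$. It is bounded on $[0,\infty)$ and is therefore proper.

The even function $r(-s^2)$ has no imaginary poles and has $d$ poles in the left half-plane. Let $\theta$ be $r(\infty)$ plus twice the sum of the principal parts at these poles. Then $\theta$ is stable of order $d$ and $\theta(s)+\theta(-s)=2r(-s^2)$. Thus $\operatorname{Re}\theta(j\omega)=r(\omega^2)$. ∎

For $m=2$, with $A=\operatorname{He}H_1(j\omega)$ and $B=\operatorname{He}(H_2(j\omega)^{-1})$, formula (6) becomes
$$\operatorname{Re}\theta(j\omega)=\frac{\det A-\det B}{\operatorname{tr}A+\operatorname{tr}B}.\tag{7}$$

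**Corollary 1 (Reduction to two passive systems).** *Under the assumptions of Theorem 1, $\rho_2$ is bounded. With the filter of Theorem 2, both $H_1-\theta I$ and $(H_2^{-1}+\theta I)^{-1}$ are positive real.*

*Proof.* By Theorem 1, $Z=(H_1+H_2^{-1})^{-1}=(I+H_2H_1)^{-1}H_2$ is stable. By (1a), $\operatorname{He}Z=Z\operatorname{He}(Z^{-1})Z^*\succ0$ on the imaginary axis. Proposition A.1 shows that $Z^{-1}$ is positive real and has no finite pole with $\operatorname{Re}s\ge0$.

A positive real matrix has at most a simple pole at infinity, with a symmetric positive semidefinite coefficient (Anderson and Vongpanitlerd, 1973). Hence $H_2^{-1}=sE+K_0$ with $E=E^\top\succeq0$ and $K_0$ stable. On the axis, $\operatorname{He}(H_2^{-1})=\operatorname{He}K_0$, so $\rho_2$ is bounded.

By Proposition A.1, $H_1-\theta I$ and $K_0+\theta I$ are positive real. Adding $sE$ and inverting preserve this property. ∎

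### 3.3. Lower Bounds for Feedback Interconnections

The following theorem is our main result.

**Theorem 3 (Lower bounds on the order).** *Let $n\ge1$.*

*(i) For every $m\ge2$, there is an $m$-port pair of orders at most $n$ that satisfies all assumptions of Theorem 1 and has no compensation filter of order less than $mn$. The gains of the pair are bounded above, and both sums in (1) are bounded below, by positive constants that depend only on $m$.*

*(ii) For every $m\ge4$, there is an admissible $m$-port pair of orders at most $n$ with $\inf\rho_2>0$ and $\inf(\nu_1+\rho_2)>0$ whose loop is stable, but is not separated by any scalar supply rate of order less than $(m-2)n$.*

*Proof.* Part (a) constructs a pair whose band $[-\rho_2,\nu_1]$ oscillates around a curve of order $n$. Part (b) verifies the remaining assumptions of Theorem 1. Part (c) proves (i) by the classical alternation argument of de la Vallée Poussin. Part (d) proves (ii) by adding two static ports.

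Part (a): Let $T$ be the Chebyshev polynomial with $T(\cos\phi)=\cos((m+1)\phi)$. Apply Proposition 3, with a common $\varepsilon\le1/2$, to
$$R_1(t)=\tfrac12+T(t),\qquad R_2(t)=\tfrac12-T(-t),$$
and call the resulting functions $F_1,F_2$. They do not depend on $n$. Define
$$U(s)=\Big(\frac{1-s}{1+s}\Big)^n,\quad h=U-2,\quad G=F_1(U)-2I,\quad K=F_2(-U)+2I .$$
Since $|U|\le1$ on the closed right half-plane, (4) shows that $G$ and $K$ are stable of order at most $n$. For a constant $k>0$ to be chosen, put
$$H_1=G+k\operatorname{diag}(J,0_{m-2}),\qquad H_2=K^{-1}.$$
The skew-symmetric term does not change $\nu_1$. With $t=\operatorname{Re}U(j\omega)=\cos(2n\arctan\omega)$, Proposition 3 gives
$$\begin{aligned}\nu_1(\omega)&=\operatorname{Re}h(j\omega)+\varepsilon\big(T(t)+\delta_1(\omega)\big),\\ -\rho_2(\omega)&=\operatorname{Re}h(j\omega)+\varepsilon\big(T(t)-\delta_2(\omega)\big),\end{aligned}\qquad \tfrac14\le\delta_i\le\tfrac34 .\tag{8}$$
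Hence $\nu_1+\rho_2\ge\varepsilon/2$ and $\rho_2\ge1/2$. By Proposition A.1, $H_2$ is admissible of order at most $n$, and $(I+H_2H_1)^{-1}=(K+H_1)^{-1}K$ is stable. In particular, the condition at infinity in Theorem 1 holds.

Part (b): Let $C\ge1$ bound $\|G(j\omega)\|$ and $\|K(j\omega)\|$. It can be chosen independently of $n$. Fix $\omega$, and let $u$ be a unit vector with $\operatorname{Re}(u^*H_1u)\le0$. The lower right block of $\operatorname{He}G$ is at least $I$, so
$$0\ge\operatorname{Re}(u^*Gu)\ge(1-|u_1|^2)-2C|u_1|-C|u_1|^2\ge1-4C|u_1| .$$
Thus $|u_1|\ge1/(4C)$ and $\|H_1u\|\ge c_k:=k/(4C)-C$. If $c_k>0$, then $H_1(j\omega)$ has no kernel, so $H_1$ is admissible. Moreover,
$$\rho_1=\min_{\|u\|=1}\frac{\operatorname{Re}(u^*H_1u)}{\|H_1u\|^2}\ge-\frac{C}{c_k^2},\qquad \nu_2=\min_{\|y\|=1}\frac{\operatorname{Re}(y^*Ky)}{\|Ky\|^2}\ge\frac1{2C^2}.$$
Fix $k$ so large that $\nu_2+\rho_1\ge1/(4C^2)$. All assumptions of Theorem 1 now hold, with constants independent of $n$.

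Part (c): Let $N=(m+1)n$. We have $T(t)=\cos(2N\arctan\omega)$, and the argument of the cosine runs through $[0,N\pi)$. Hence there are finite frequencies $0\le\omega_0<\dots<\omega_N$ such that $(-1)^lT(t)>3/4$ at $\omega_l$. By (8),
$$\operatorname{Re}h(j\omega_l)<-\rho_2(\omega_l)\ \ (l\text{ even}),\qquad \operatorname{Re}h(j\omega_l)>\nu_1(\omega_l)\ \ (l\text{ odd}).\tag{9}$$
If $\theta$ is a compensation filter of order $d$, then $\operatorname{Re}(h-\theta)(j\omega)$ changes sign at least $N$ times. Remark 1 and Proposition A.2 give $d+n\ge N$, that is, $d\ge mn$.

Part (d): Take the pair just constructed with $m-2$ ports, so that (9) holds with $N=(m-1)n$. Let $L>0$ be an upper bound for $\nu_1$ and $\rho_2$. For $\tau>0$, put
$$\tilde H_1=\operatorname{diag}(H_1,\,LI+\tau J),\qquad \tilde H_2=\operatorname{diag}\big(H_2,\,(LI+\tau J)^{-1}\big).$$
This pair is admissible, its loop is stable, and its orders and indices $\nu_1,\rho_2$ are unchanged. We claim that, for large $\tau$, every supply rate that separates it satisfies
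$$(-1)^{l+1}\,w_{\omega_l}\big(h(j\omega_l)\big)>0,\qquad l=0,\dots,N.\tag{10}$$

Suppose not. Then (10) fails at one fixed $l$ along a sequence $\tau\to\infty$. For each member of the sequence, write
$$w_{\omega_l}(z)=a_0+a_1\operatorname{Re}z+a_2\operatorname{Im}z+a_3|z|^2,$$
scaled by a positive number so that $\max_i|a_i|=1$. The added blocks are normal. By (3), $w_{\omega_l}$ is nonnegative at $L\pm j\tau$ and nonpositive at $-L\pm j\tau$. For both signs, this gives
$$\big|a_0\pm a_2\tau+a_3(L^2+\tau^2)\big|\le a_1L .$$
Hence $a_1\ge0$, $a_2\to0$ and $a_3\to0$.

Pass to a subsequence on which the coefficients converge. The limit form is $a_0+a_1\operatorname{Re}z$, with $a_1\ge0$ and $(a_0,a_1)\ne0$. Condition (3) on the original blocks gives
$$a_0+a_1\nu_1(\omega_l)\ge0\ge a_0-a_1\rho_2(\omega_l).$$
If $a_1=0$, then $a_0=0$, which is impossible. So $a_1>0$ and $-a_0/a_1\in[-\rho_2(\omega_l),\nu_1(\omega_l)]$. By (9), the limit form satisfies the strict inequality (10), a contradiction.

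Fix $\tau$ so that the claim holds. Proposition A.2 gives $d+n\ge(m-1)n$ for every separating supply rate of order $d$. ∎

Theorem 2, Corollary 1 and Theorem 3(i) give the following bounds.

**Corollary 2 (Worst-case order).** *For all $m\ge2$ and $n\ge1$,*
$$mn\le d^\star(m,n)\le2(m-1)n .$$
*In particular, $d^\star(2,n)=2n$.*

### 3.4. Interpretation and Comparison to Existing Frequency-wise Tests

Matrix-valued certificates need no growth in $m$. Under (1a), shifting by $H_1$ itself takes order $n_1$, and the separating multiplier of Iwasaki and Hara (1998) is likewise built from one subsystem. Such certificates contain a full subsystem model. Theorem 3 shows that a scalar certificate can need $m$ times as many states as either model. Even for first-order subsystems, no filter order suffices for all $m$.

Constant-index theory also uses the two indices jointly; see Jane-Soneira et al. (2026, Proposition 4). The frequency-wise version asks, at each $\omega\in[0,\infty]$, for numbers $\hat\nu\le0\le\hat\rho$ with
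$$\operatorname{He}H_1\succ\hat\nu I+\hat\rho H_1^*H_1,\qquad \operatorname{He}H_2\succ-\hat\rho I-\hat\nu H_2^*H_2 .\tag{11}$$
This is a case of the multiplier test in Ringh et al. (2026). Theorem 2 has no counterpart for it.

**Theorem 4 (No order bound for joint indices).** *For every $d$, there is an admissible four-port pair, with $H_1$ static and $H_2$ of order four, that satisfies (11) and has a stable loop, but is not separated by any scalar supply rate of order at most $d$.*

*Proof.* Part (a) constructs a family that satisfies (11) with one constant supply rate on each of two bands. Part (b) shows that both supply rates are forced in the limit.

Part (a): Define
$$w^a(z)=\tfrac{25}4-|z-\tfrac12|^2=6+\operatorname{Re}z-|z|^2,\qquad w^b(z)=\tfrac{25}4-|z-\tfrac32|^2=4+3\operatorname{Re}z-|z|^2 .$$
Their zero circles meet at $1\pm j\sqrt6$. Let $O$ be the planar rotation by $\psi=1/10$, and let $Y(s)=\frac52\frac{1+s}{1-s}O$. For $0<\kappa<1$, put
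$$H_1=\kappa\operatorname{diag}(I+\sqrt6J,\,3,\,-1),\qquad H_2=-\operatorname{diag}\big(\tfrac12I+Y,\ \tfrac32I+Y\big)^{-1}.$$
Since $Y^{-1}$ is stable of order two with gain $2/5$, the system $H_2$ is admissible of order four.

With $\phi=2\arctan\omega$, the normal matrix $-H_2(j\omega)^{-1}$ has the eigenvalues $\mu_\pm=\frac12+\frac52e^{j(\phi\pm\psi)}$ and $\mu_\pm+1$. We have $w^a(\mu_\pm)=w^b(\mu_\pm+1)=0$, and
$$w^a(\mu_\pm+1)=-1-5\cos(\phi\pm\psi),\qquad w^b(\mu_\pm)=-1+5\cos(\phi\pm\psi).$$
The first expression is negative for $\omega\le1$, and the second for $\omega\ge1$. The eigenvalues of the normal matrix $H_1$ lie strictly inside both circles. Thus (11) holds with $(\hat\nu,\hat\rho)=(-6+\eta,1)$ for $\omega\le1$ and $(-\frac43+\eta,\frac13)$ for $\omega\ge1$, where $\eta>0$ is small.

This separation gives $\det(I+H_2H_1)\ne0$ on the extended imaginary axis for every $\kappa\in[0,1)$. The number of right half-plane zeros of the determinant is therefore constant in $\kappa$, and it is zero at $\kappa=0$. Hence each loop is stable.

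Part (b): Suppose that a supply rate of order at most $d$ separates the loop for each $\kappa$. Clearing its positive denominator gives a nonzero Hermitian matrix polynomial in $\omega$ of degree at most $2d$. Normalize its coefficients and let $\kappa\to1$ along a subsequence. The limit $\Pi\not\equiv0$ satisfies the two semidefinite inequalities in (3) for $\kappa=1$. Let $w_\omega$ be its form.

On the circle $w^a=0$, this form agrees with the affine function $w_\omega+\Pi_{22}w^a$ of $(\operatorname{Re}z,\operatorname{Im}z)$. The affine function is nonnegative on the triangle with vertices $3$ and $1\pm j\sqrt6$, and nonpositive on the chord from $\mu_-$ to $\mu_+$. For $0\le\phi<\psi$, the chord meets the interior of the triangle. The affine function then vanishes identically, so $w_\omega$ is a multiple of $w^a$.

For $\pi-\psi<\phi<\pi$, the same argument applies to the vertices $-1$ and $1\pm j\sqrt6$ and the chord from $\mu_-+1$ to $\mu_++1$. It shows that $w_\omega$ is a multiple of $w^b$. Since $\Pi$ is polynomial, both conclusions extend to all $\omega$. The forms $w^a$ and $w^b$ are linearly independent, so $\Pi\equiv0$, a contradiction. ∎

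## 4. Illustrative Example

We illustrate (1a) with two first-order systems. For $0<\gamma<1$, let
$$H_1(s)=\gamma I+\begin{bmatrix}\frac{s}{s+1}&\frac4{s+1}\\0&3\end{bmatrix},\qquad H_2(s)=H_1(\sqrt2/s)^{-1}.$$
Both are admissible, and $\rho_2(\omega)=\nu_1(\sqrt2/\omega)$. We have $\nu_1(0)=\gamma-1$ and $\nu_1(\infty)=\gamma+1$. Thus $H_1$ lacks passivity at low frequencies and $H_2$ at high frequencies.

Let $A_0$ denote $\operatorname{He}H_1(j\omega)$ for $\gamma=0$, and let $x=\omega^2$. Formula (7) at $\gamma=0$ gives
$$r(x)=\frac{7x^2-14}{7x^2+22x+14},\qquad \det\big(A_0-r(x)I\big)=\frac{2x(7x^2+68x+14)}{(7x^2+22x+14)^2}\ge0 .$$
Since $3-r>0$, we have $A_0\succeq rI$, so $\nu_1\ge r+\gamma$. The symmetry $r(2/x)=-r(x)$ gives $\rho_2\ge-r+\gamma$. One second-order filter therefore works for every $\gamma$, although the margin $\min(\nu_1+\rho_2)=2\gamma$ can be arbitrarily small.

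For $\gamma\le10^{-3}$, no first-order filter exists. Compare the band with $h(s)=0.997\,(s-2^{1/4})/(s+2^{1/4})$:

| $x$ | $\operatorname{Re}h(j\omega)$ | Position relative to the band |
|---|---|---|
| $0$ | $-0.997$ | above $\nu_1=-1+\gamma$ |
| $11/72$ | $-0.8025\ldots$ | below $-\rho_2=-0.8-\gamma$ |
| $144/11$ | $0.8025\ldots$ | above $\nu_1=0.8+\gamma$ |
| $\to\infty$ | $0.997$ | below $-\rho_2=1-\gamma$ |

The three crossings force order at least two by Proposition A.2.

For the two-port example of Jane-Soneira et al. (2026), whose subsystems have orders four and five, Theorem 2 gives a filter of order at most nine.

## 5. Conclusions and Future Work

A loop with $m\ge2$ ports that satisfies Theorem 1 becomes a loop of two positive real systems after a scalar shift whose order is bounded independently of the margin. For subsystems of order at most $n$, the worst-case order lies between $mn$ and $2(m-1)n$. For the one-sided test, general scalar supply rates do not improve this growth rate. For jointly used indices, no such bound exists.

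Three questions remain open. First, we have not determined $d^\star(m,n)$ exactly for $m\ge3$. Second, the margins in Theorem 3 depend on $m$, so the growth in $m$ at a fixed margin is unknown. Third, the loops in Theorem 3(ii) are only shown to pass the one-sided test, and in those of Theorem 3(i), condition (1b) has a constant certificate. Whether order proportional to $mn$ is needed by all scalar supply rates when both inequalities in (1) hold is not settled here.

## Appendix A. Auxiliary Propositions

Both statements are standard.

**Proposition A.1 (Positivity in the half-plane).** *Let $F$ be stable and square. If $\operatorname{He}F(j\omega)\succ0$ for all $\omega\ge0$, then $\operatorname{He}F(s)\succ0$ for all $\operatorname{Re}s\ge0$. If $\operatorname{He}F(j\omega)\succeq cI$ for all $\omega\ge0$ and some $c>0$, then $F^{-1}$ is stable and has the same order as $F$.*

*Proof.* Conjugation extends the hypotheses to negative $\omega$. For each vector $u$, the bounded harmonic function $\operatorname{Re}(u^*F(s)u)$ is the Poisson integral of its boundary values. This gives the first claim.

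In the second case it gives $\operatorname{He}F\succeq cI$ on the closed half-plane and at infinity, so $F^{-1}$ is stable. A realization $(A,B,C,D)$ of $F$ yields one of $F^{-1}$ with state matrix $A-BD^{-1}C$, and conversely. The orders are therefore equal. ∎

**Proposition A.2 (Sign changes).** *Let $w$ be a scalar supply rate of order $d$, and let $h$ be a stable scalar transfer function of order $n$. Then $\omega\mapsto w_\omega(h(j\omega))$ changes sign at most $d+n$ times on $[0,\infty)$.*

*Proof.* Write $\Psi\,[1,\ h]^\top=y/\chi$, where the real polynomial vector $y$ and the Hurwitz polynomial $\chi$ have degree at most $d+n$. Then
$$w_\omega(h(j\omega))=\frac{y(-j\omega)^\top M\,y(j\omega)}{|\chi(j\omega)|^2}.$$
Since $M$ is symmetric, $y(-s)^\top My(s)$ is even in $s$. The numerator is thus a real polynomial in $\omega^2$ of degree at most $d+n$. ∎
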